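# Best Possible Upper Bounds for the Integrated and Maximal MSE of Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort and Ushakov bounded the finite-sample mean integrated squared error of a kernel density estimator in terms of the total variation $V$ of the second derivative of the density. We find the best constant in their bound, for every admissible kernel. It comes from a sharp inequality for probability densities, $\int(p'')^2\le144^{-1/3}V^{5/3}$, in which equality holds only for the translates and rescalings of one quadratic spline. The same argument gives a sharp bound for the maximal mean squared error, with no further assumption on the density. For both criteria this determines the minimax risk among all kernels that are probability densities, up to a term of order $1/n$. For kernels of arbitrary sign we characterise the exact minimax constant for the integrated error, at every order of smoothness.

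**Key words:** *bounded variation, density estimation, finite-sample bounds, Kolmogorov-type inequalities, least favourable density, max-MSE, minimax kernels*

## 1. Introduction

This article asks how large the error of a kernel density estimator can be when all that is known about the density $p$ is that $p''$ has total variation at most $V$. Let the kernel $K$ be a probability density with mean zero and variance $\mu_2(K)$, and write $R(g)=\int g^2\,dx$. Theorem 1 of Hjort and Ushakov (1999), referred to below as HU, states that for sample size $n$ and bandwidth $h$,

$$\mathrm{MISE}\le\frac{3}{10\pi}\,\mu_2^2(K)V^{5/3}h^4+\frac{R(K)}{nh}.\tag{1.1}$$

We show that $3/(10\pi)=0.09549\ldots$ can be replaced by $1/(4\cdot144^{1/3})=0.04769\ldots$, and that there is no kernel for which a smaller number will do.

The main step is the inequality

$$R(p'')\le144^{-1/3}V^{5/3},\tag{1.2}$$

proved in Section 2 together with its case of equality and a companion bound for $\sup p$. It is a Kolmogorov-type inequality of third order for nonnegative functions; see Magaril-Il'yaev and Tikhomirov (1997) for a survey of the subject. The closest sharp results that we know are of second order. They include those of Babenko, Kofanov and Pichugov (2006), and those of Glazyrina and Payuchenko (2022), who also reduce a problem on the line to one on an interval. We have not found (1.2) in the literature. The Fourier argument of HU gives it with the constant $6/(5\pi)$, which is slightly more than twice as large.

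Section 3 treats kernels that are probability densities. It contains the sharp form of (1.1), a sharp bound for the max-MSE, and matching lower bounds that hold even if the kernel changes with $n$.

Kernels of arbitrary sign are the subject of Section 4. For the sinc kernel, Glad, Hjort and Ushakov (2007, Theorem 8.2) obtained the rate $n^{-(2m+1)/(2m+2)}$ when $p^{(m)}$ has bounded variation. We improve the constant that goes with this rate and characterise the best one. Section 5 gives consequences for the choice of bandwidth and sample size.

## 2. Auxiliary results, via intervals of monotonicity

Given a sample $X_1,\dots,X_n$ from a density $p$ with characteristic function $f$, and a real square integrable kernel $K$, put

$$p_n(x)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad K_h(x)=h^{-1}K(x/h).$$

The two criteria are $\mathrm{MISE}(p_n)=\int\mathrm{MSE}(p_n(x))\,dx$ and $\sup_x\mathrm{MSE}(p_n(x))$, where $\mathrm{MSE}(p_n(x))=\mathrm E\{p_n(x)-p(x)\}^2$. We write $\mu_k(K)=\int|x|^kK(x)\,dx$ and $B_n=K_h\star p-p$. Then

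$$\mathrm{MISE}(p_n)=R(B_n)+\frac{R(K)}{nh}-\frac{R(K_h\star p)}n.\tag{2.1}$$

Functions that agree almost everywhere are identified. Thus $\|g\|$ is the essential supremum of $|g|$, and the total variation $\mathbf V(g)$ is the total mass of the measure $|dg|$. Let $\mathcal P_m(V)$ be the class of densities whose weak derivative $p^{(m)}$ satisfies $\mathbf V(p^{(m)})\le V$.

HU assume classical differentiability. This makes no difference to the worst-case risks below. Indeed, convolution with a narrow normal density maps $\mathcal P_m(V)$ into its smooth members and changes each of these risks arbitrarily little.

For a function $g$ of bounded variation that vanishes at $\pm\infty$, we have

$$\mathbf V(g)\ge2(\|g^+\|+\|g^-\|).\tag{2.2}$$

Hence the quantity

$$\Delta(g)=\tfrac12\mathbf V(g)-\|g\|$$

is nonnegative. Cutting $g$ into pieces may increase the total variation, but it cannot increase $\Delta$.

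**Lemma 1.** *If $I_1,I_2,\dots$ are disjoint open intervals, then $\sum_j\Delta(g1_{I_j})\le\Delta(g)$.*

**Proof.** Cut at a point $x$, so that $g_1=g1_{(-\infty,x)}$ and $g_2=g1_{(x,\infty)}$. With $u=g(x-)$ and $v=g(x+)$,

$$\begin{aligned}\mathbf V(g_1)+\mathbf V(g_2)-\mathbf V(g)&=|u|+|v|-|u-v|\le2\min(|u|,|v|)\\&\le2\min(\|g_1\|,\|g_2\|)=2(\|g_1\|+\|g_2\|-\|g\|).\end{aligned}$$

So $\Delta(g_1)+\Delta(g_2)\le\Delta(g)$. Repeated cutting, together with $\Delta\ge0$, proves the claim for finitely many intervals. The general case follows by passing to the limit. ∎

Now let $p$ be a density with $\mathbf V(p'')=V<\infty$. The function $p''$ has limits at $\pm\infty$, and these are zero because $p$ is integrable. Taylor's formula shows that $p(x)-\int_{x-1/2}^{x+1/2}p$ and $p'(x)-\{p(x+1)-p(x)\}$ tend to zero as $|x|\to\infty$. Therefore $p$ and $p'$ also vanish at $\pm\infty$. Put

$$s=\|p''\|,\qquad\rho=\tfrac12\Delta(p''),\qquad\theta=2s/V,$$

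so that

$$s=\tfrac12\theta V,\qquad\rho=\tfrac14(1-\theta)V.\tag{2.3}$$

Since $p''$ takes both signs, (2.2) gives $0<\theta<1$.

For $c,d>0$ define

$$F(c,d)=\{2cd(c+d)\}^{1/2},\qquad G(c,d)=\frac{2(2c+d)}{3F(c,d)}.$$

The identity $G(c,d)^2=\frac29\{4/d+1/c-1/(c+d)\}$ shows that $G$ decreases strictly in each argument. Also $G(c,d)>G(d,c)$ when $c>d$. We abbreviate

$$F(r)=F(r,s),\qquad G(r)=G(r,s),\qquad W(r)=\Big\{\frac{F(r)^3}{G(r)}\Big\}^{1/2}=\frac{\sqrt6\,rs(r+s)}{(2r+s)^{1/2}}.$$

With $z=2r+s$, the function $F(r)$ is a constant multiple of $(z^2-s^2)^{1/2}$, and $G(r)$ is a constant multiple of $z(z^2-s^2)^{-1/2}$. Differentiation gives the following properties on $r>0$:

- $F$ is increasing and strictly concave;
- $G$ is decreasing and convex;
- $W(r)/r$ is strictly increasing.

We call the connected components of the open set $\{p'\ne0\}$ the *slopes* of $p$. Each slope is rising or falling, and $p'$ tends to zero at both of its ends.

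**Lemma 2.** *Let $I$ be a slope, with $p(I)=(b,b+H)$, and let $r=\Delta(p''1_I)$. Then $r>0$ and*

$$\int_I(p'')^2\,dx\le F(r)H^{1/2},\tag{2.4}$$

$$\int_Ip\,dx\ge G(r)\{(b+H)^{3/2}-b^{3/2}\}\ge G(r)H^{3/2}.\tag{2.5}$$

*If $\int_Ip\,dx=G(r)H^{3/2}$, then $b=0$ and $(p')^2=\min\{2rp,\,2s(H-p)\}$ on $I$.*

**Proof.** By reflection we may suppose that $I$ is rising. Let $g=p''1_I$, $c=\|g^+\|$ and $d=\|g^-\|$. Both $c$ and $d$ are positive, and (2.2) gives

$$0<\min(c,d)\le r,\qquad\max(c,d)\le s.\tag{2.6}$$

On $I$ we have $-2dp'\le\{(p')^2\}'\le2cp'$. Integrating from the two ends, as in the classical inequality of Glaeser (1963), we get

$$(p')^2\le\min\{2cy,\,2d(H-y)\},\qquad y=p-b.\tag{2.7}$$

Hence $a=\sup_Ip'$ satisfies $a^2\le2Hcd/(c+d)\le2Hrs/(r+s)$.

The measure $dg$ integrates to zero and is carried by the closure of $I$, where $0\le p'\le a$. Integration by parts therefore yields

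$$\int_I(p'')^2\,dx=-\int(p'-\tfrac12a)\,dg\le\tfrac12a\mathbf V(g)=a\{r+\max(c,d)\}\le a(r+s).$$

This proves (2.4).

Next take $y$ as the variable of integration and use (2.7). The two expressions in the minimum cross at $y=Hd/(c+d)$, and direct integration gives

$$\int_Ip\,dx\ge\int_0^H\frac{(b+y)\,dy}{\min\{2cy,\,2d(H-y)\}^{1/2}}=\frac{2(c+d)}{F(c,d)}\,bH^{1/2}+G(c,d)H^{3/2}.\tag{2.8}$$

Here $2(c+d)/F(c,d)\ge\frac32G(c,d)$. Moreover

$$H^{3/2}+\tfrac32bH^{1/2}\ge(b+H)^{3/2}-b^{3/2}\ge H^{3/2},$$

as is seen by differentiating in $b$. Finally, (2.6) gives

$$G(c,d)\ge G(\min(c,d),\max(c,d))\ge G(r).$$

This proves (2.5).

If $\int_Ip\,dx=G(r)H^{3/2}$, then (2.8) forces $b=0$, equality in (2.7), and $G(c,d)=G(r)$. The last condition means that $c=r$ and $d=s$. ∎

The extremal densities will be the following splines. For $V>0$ and $\frac13\le\theta<1$, define $s$ and $\rho$ by (2.3), so that $\rho\le s$. Then

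$$F(\rho)^2=\frac{\theta(1-\theta^2)V^3}{16},\qquad G(\rho)=\frac V{3F(\rho)}.\tag{2.9}$$

These two identities follow from (2.3) alone, for any $\theta\in(0,1)$. Put

$$H_\theta=\Big\{\frac9{64}\theta(1-\theta^2)V\Big\}^{1/3},\qquad\ell_1=\Big\{\frac{2H_\theta\rho}{s(\rho+s)}\Big\}^{1/2},\qquad\ell_2=\frac{1+\theta}{1-\theta}\,\ell_1,$$

$$q_\theta(x)=\begin{cases}H_\theta-\frac12sx^2&\text{for }|x|\le\ell_1,\\[2pt]\frac12\rho(\ell_2-|x|)^2&\text{for }\ell_1<|x|\le\ell_2,\\[2pt]0&\text{for }|x|>\ell_2.\end{cases}$$

This function is continuously differentiable. Its second derivative takes in turn the values $0,\rho,-s,\rho,0$, so that $\mathbf V(q_\theta'')=4\rho+2s=V$. Each of its two slopes gives equality in (2.4) and (2.5), with $r=\rho$ and $b=0$. Hence

$$\int q_\theta\,dx=2G(\rho)H_\theta^{3/2}=1,\qquad R(q_\theta'')=2F(\rho)H_\theta^{1/2}=\{2W(\rho)\}^{2/3}.$$

**Lemma 3.** *Let $p$ be a density with $\mathbf V(p'')=V<\infty$, and let $\theta=2\|p''\|/V$. Then*

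$$\|p\|^3\le\frac9{64}\,\theta(1-\theta^2)V,\tag{2.10}$$

$$R(p'')^3\le\frac3{64}\,\theta^2(1-\theta^2)^2V^5\le\frac{V^5}{144}.\tag{2.11}$$

*For $\frac13\le\theta<1$, the density $q_\theta$ gives equality in (2.10) and in the first part of (2.11). Moreover, $R(p'')^3=V^5/144$ if and only if $p$ is a translate of $q_{1/\sqrt3}$.*

**Proof.** By (2.9), the inequality (2.10) and the first part of (2.11) are equivalent to

$$2G(\rho)\|p\|^{3/2}\le1\qquad\text{and}\qquad R(p'')\le\{2W(\rho)\}^{2/3}.\tag{2.12}$$

The second part of (2.11) holds because $\theta(1-\theta^2)$ has its unique maximum at $\theta=1/\sqrt3$. The assertion about $q_\theta$ was verified above.

Let $I_j$ be the slopes, finite or countable in number, with $b_j,H_j,r_j$ as in Lemma 2. Put $R_j=\int_{I_j}(p'')^2\,dx$ and $M_j=\int_{I_j}p\,dx$. Since $p''=0$ almost everywhere on $\{p'=0\}$, and by Lemma 1,

$$R(p'')=\sum R_j,\qquad\sum M_j\le1,\qquad\sum r_j\le2\rho.$$

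Lemma 2 gives $R_j\le W(r_j)^{2/3}M_j^{1/3}$. So for any family $J$ of slopes, with $M_J=\sum_{j\in J}M_j$, Hölder's inequality yields

$$\sum_{j\in J}R_j\le\Big\{\sum_{j\in J}W(r_j)\Big\}^{2/3}M_J^{1/3}.\tag{2.13}$$

Suppose next that $J$ contains all the rising slopes, or all the falling ones. The function $p^{3/2}$ climbs from $0$ to $\|p\|^{3/2}$ and returns to $0$, so

$$\sum_{j\in J}\{(b_j+H_j)^{3/2}-b_j^{3/2}\}\ge\|p\|^{3/2}.$$

As $G$ is decreasing, (2.5) shows that for such $J$,

$$M_J\ge G(r)\|p\|^{3/2}\quad\text{whenever}\quad\sum_{j\in J}r_j\le r.\tag{2.14}$$

Let $r_+$ and $r_-$ be the sums of the $r_j$ over the rising and the falling slopes, respectively. By (2.14) and the convexity and monotonicity of $G$,

$$1\ge\{G(r_+)+G(r_-)\}\|p\|^{3/2}\ge2G(\rho)\|p\|^{3/2}.$$

This is the first part of (2.12). For the second part we distinguish two cases.

*Case 1: $r_j\le\rho$ for every $j$.* Since $W(r)/r$ increases,

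$$\sum W(r_j)\le\frac{W(\rho)}\rho\sum r_j\le2W(\rho),$$

and (2.13), applied to all the slopes, gives the claim.

*Case 2: some slope, say $I_1$, has $r_1>\rho$.* Let $J$ consist of all the other slopes, and put $r'=2\rho-r_1$. Then

$$0<\sum_{j\in J}r_j\le r'<\rho<r_1.$$

Define $t_1=H_1^{1/2}$, and define $t_2$ by $M_J=G(r')t_2^3$. The family $J$ contains every slope whose direction is opposite to that of $I_1$. Hence (2.14) gives

$$t_2\ge\|p\|^{1/2}\ge t_1.$$

Also $\sum_{j\in J}W(r_j)\le W(r')$, so (2.13) gives $\sum_{j\in J}R_j\le F(r')t_2$. Adding the contribution of $I_1$, we obtain

$$R(p'')\le F(r_1)t_1+F(r')t_2,\qquad1\ge G(r_1)t_1^3+G(r')t_2^3.$$

Now $t_1\le t_2$, while $F(r_1)>F(r')$ and $G(r_1)<G(r')$. Put $t=\frac12(t_1+t_2)$. Chebyshev's sum inequality, followed by the strict concavity of $F$ and the convexity of $G$ and of $t^3$, yields

$$R(p'')\le\{F(r_1)+F(r')\}\,t<2F(\rho)t,$$

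$$1\ge\{G(r_1)+G(r')\}\,\frac{t_1^3+t_2^3}2\ge2G(\rho)t^3.$$

Eliminating $t$ gives $R(p'')<\{2W(\rho)\}^{2/3}$. This completes the proof of (2.12).

Finally, suppose that $R(p'')^3=V^5/144$. Then $\theta=1/\sqrt3$, and we are in Case 1 with equality at every step. Since $W(r)/r$ increases strictly, there are exactly two slopes, with $r_1=r_2=\rho$. Equality in Hölder's inequality gives $M_1=M_2=\frac12$, and we must also have $M_j=G(\rho)H_j^{3/2}$.

By the last statement of Lemma 2, the restrictions of $p$ to the two slopes are translates of the two halves of $q_{1/\sqrt3}$. They carry all the mass, so by continuity they meet at the top. ∎

The last lemma is a truncated form of the optimality property of the kernel of Epanechnikov (1969). It requires no moments. Put

$$c_0=\tfrac34\cdot15^{-1/5}=0.4363\ldots.$$

**Lemma 4.** *Let $K$ be a square integrable probability density. For $\alpha,\beta>0$, put $w=(15\beta/4\alpha)^{1/5}$ and $\nu=\int\min(y^2,w^2)K(y)\,dy$. Then*

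$$\alpha\nu^2+\beta\int_{-w}^wK^2\,dy\ge c_0(4\alpha)^{1/5}\beta^{4/5}.$$

**Proof.** Let $z^2=\frac{16}{15}w^5\int_{-w}^wK^2\,dy$, with $z\ge0$. By the Cauchy–Schwarz inequality,

$$w^2-\nu=\int_{-w}^w(w^2-y^2)K(y)\,dy\le z.$$

The left side of the claim equals $\alpha(\nu^2+z^2/4)$. This is at least $\alpha(\nu+z)^2/5\ge\alpha w^4/5$, and $\alpha w^4/5$ equals the right side. ∎

## 3. Estimators whose kernels are densities

In Theorems 1 and 2, $K$ is a square integrable probability density with mean zero and finite variance.

**Theorem 1.** *For every $n\ge1$ and $h>0$,*

$$\sup_{p\in\mathcal P_2(V)}\mathrm{MISE}(p_n)\le U_n(h):=\frac{\mu_2^2(K)V^{5/3}}{4\cdot144^{1/3}}\,h^4+\frac{R(K)}{nh}.\tag{3.1}$$

*The ratio of the two sides tends to $1$ as $h\to0$, uniformly in $n$, so neither constant can be reduced. If $\mu_3(K)<\infty$, then for every $n$ and $h$,*

$$\sup_{p\in\mathcal P_2(V)}\mathrm{MISE}(p_n)\ge U_n(h)-\frac{\mu_2(K)\mu_3(K)V^2h^5}{20}-\frac{2V^{1/3}}{5n}.\tag{3.2}$$

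**Proof.** The reduction to $R(p'')$ is standard; see Tsybakov (2009, Section 1.2) or Kabgani and Lotfian (2026, Theorem 3.6). Let $Z$ be the product of two independent variables, one with density $2(1-v)$ on $[0,1]$ and the other with density $y^2K(y)/\mu_2(K)$. Taylor's formula with integral remainder gives

$$B_n(x)=\tfrac12\mu_2(K)h^2\,\mathrm E\,p''(x-hZ).\tag{3.3}$$

Let $Z'$ be an independent copy of $Z$, and put $\Gamma(y)=\int p''(x-y)p''(x)\,dx$. Then

$$R(B_n)=\tfrac14\mu_2^2(K)h^4\,\mathrm E\,\Gamma(h(Z-Z')).\tag{3.4}$$

Since $|\Gamma|\le R(p'')$, the bound (3.1) follows from (2.1) and Lemma 3.

For the lower bounds take $p=q_{1/\sqrt3}$. It has $R(p'')=144^{-1/3}V^{5/3}$ and $s=V/(2\sqrt3)$, and

$$R(K_h\star p)\le\|p\|=(\sqrt3\,V/32)^{1/3}<\tfrac25V^{1/3}.$$

From $\int|p''(x-y)-p''(x)|\,dx\le V|y|$ we get

$$\Gamma(y)\ge R(p'')-sV|y|.\tag{3.5}$$

By bounded convergence, the expectation in (3.4) tends to $R(p'')$ as $h\to0$. The last term of (2.1) is $O(h)$ times the middle one. This proves the statement about the ratio.

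Finally, $\mathrm E|Z-Z'|\le2\,\mathrm E|Z|=2\mu_3(K)/\{3\mu_2(K)\}$. Inserting (3.5) in (3.4) gives (3.2), because $12\sqrt3>20$. ∎

**Corollary.** *Let $\kappa_1=144^{-1/15}=0.7179\ldots$ and*

$$h_n=\kappa_1^{-1}\{R(K)/\mu_2^2(K)\}^{1/5}V^{-1/3}n^{-1/5}.$$

*Then for every $n$ and every $p\in\mathcal P_2(V)$,*

$$\mathrm{MISE}(p_n)\le\tfrac54\kappa_1\{\mu_2^2(K)R^4(K)\}^{1/5}V^{1/3}n^{-4/5}.$$

For the max-MSE, Theorem 3 of HU reaches the order $n^{-4/5}$ using bounds on $\mathbf V(p''')$ and on $\|p\|$. The next result needs only the assumption of Theorem 1. The largest curvature and the largest height cannot be attained by the same density, and (2.10) describes the trade-off exactly.

**Theorem 2.** *For every $n\ge1$ and $h>0$,*

$$\sup_{p\in\mathcal P_2(V)}\sup_x\mathrm{MSE}(p_n(x))\le\max_{0\le\theta\le1}\Big[\frac{\mu_2^2(K)\theta^2V^2}{16}\,h^4+\frac{\{9\theta(1-\theta^2)V\}^{1/3}R(K)}{4nh}\Big].\tag{3.6}$$

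*If $h=h_0n^{-1/5}$ with $h_0>0$ fixed, the ratio of the two sides tends to $1$ as $n\to\infty$.*

**Proof.** By (3.3) we have $|B_n(x)|\le\frac12\mu_2(K)h^2\|p''\|$. Also

$$\operatorname{Var}p_n(x)=\frac1n\int K_h^2(y)p(x-y)\,dy-\frac1n(K_h\star p)^2(x)\le\frac{\|p\|R(K)}{nh}.\tag{3.7}$$

Now apply (2.3) and (2.10), with $\mathbf V(p'')$ in place of $V$. The bracket in (3.6) increases with $V$, so (3.6) follows.

Both terms in the bracket increase on $[0,1/\sqrt3]$. The maximum is therefore the supremum over $1/\sqrt3\le\theta<1$. For such $\theta$, take $p=q_\theta$ and $x=0$. As $h\to0$, bounded convergence in (3.3) and (3.7) gives

$$B_n(0)/h^2\to-\tfrac12\mu_2(K)s,\qquad nh\operatorname{Var}p_n(0)\to H_\theta R(K).$$

When $h=h_0n^{-1/5}$, the bracket is $n^{-4/5}$ times a function of $\theta$ that does not depend on $n$. The second statement follows. ∎

**Corollary.** *Let $\kappa_2=(5^5\,2^{-22}\,3^{-10})^{1/15}=0.2974\ldots$ and*

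$$h_n=(972\sqrt5/125)^{1/15}\{R(K)/\mu_2^2(K)\}^{1/5}V^{-1/3}n^{-1/5}.$$

*Then for every $n$ and every $p\in\mathcal P_2(V)$,*

$$\sup_x\mathrm{MSE}(p_n(x))\le\tfrac54\kappa_2\{\mu_2^2(K)R^4(K)\}^{1/5}V^{2/3}n^{-4/5}.$$

**Proof.** At $\theta=\sqrt5/3$ we have $s^2=5V^2/36$ and $H_\theta^3=\sqrt5\,V/48$, so that

$$(s^2H_\theta^4)^{1/5}=\kappa_2V^{2/3}.\tag{3.8}$$

The stated bandwidth satisfies $h_n^5=H_\theta R(K)/\{n\mu_2^2(K)s^2\}$. At this $\theta$ the second term of the bracket in (3.6) is therefore four times the first, and their sum is the stated bound.

It remains to show that this $\theta$ maximises the bracket. As a function of $\tau=\theta^2$, the bracket is a positive combination of $\tau$ and $\tau^{1/6}(1-\tau)^{1/3}$, so it is concave. Its derivative at $\tau=5/9$ is proportional to

$$\frac1\tau+4\Big\{\frac1{6\tau}-\frac1{3(1-\tau)}\Big\}=0.\qquad∎$$

We now let the kernel be any member of the set $\mathcal K$ of square integrable probability densities, with the bandwidth absorbed into it. The kernel may depend on $n$, and it need not be symmetric or have any moments. Lower bounds for kernels depending on $n$ were studied under $L_1$ loss by Devroye (1988).

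**Theorem 3.** *There is an absolute constant $C$ such that for all $n\ge1$ and $V>0$,*

$$c_0\kappa_1n^{-4/5}-\frac Cn\le V^{-1/3}\inf_{K\in\mathcal K}\sup_{p\in\mathcal P_2(V)}\mathrm{MISE}(p_n)\le c_0\kappa_1n^{-4/5},$$

$$c_0\kappa_2n^{-4/5}-\frac Cn\le V^{-2/3}\inf_{K\in\mathcal K}\sup_{p\in\mathcal P_2(V)}\sup_x\mathrm{MSE}(p_n(x))\le c_0\kappa_2n^{-4/5}.$$

*Here $c_0\kappa_1\approx0.3133$ and $c_0\kappa_2\approx0.1298$. The lower bounds hold already at the fixed densities $q_{1/\sqrt3}$ and $q_{\sqrt5/3}$, respectively.*

**Proof.** The kernel $\frac34(1-x^2)_+$ has $\frac54\{\mu_2^2(K)R^4(K)\}^{1/5}=c_0$, so the upper bounds follow from the two corollaries. For the lower bounds we may take $V=1$, by a change of scale. We may also take $n$ large, by increasing $C$. Fix $K\in\mathcal K$ and set $h=1$.

First let $p=q_{1/\sqrt3}$, and define

$$D(y)=\int\{p(x-y)-p(x)\}p''(x)\,dx=\tfrac12\int\{p'(x-y)-p'(x)\}^2\,dx.$$

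This function is even and continuous, positive for $y\ne0$, and constant for large $|y|$. It satisfies $D(0)=D'(0)=0$ and $D''=\Gamma$. So (3.5) gives

$$D(y)\ge\tfrac12R(p'')y^2(1-\gamma|y|),\qquad\gamma=\frac s{3R(p'')}.$$

The right side increases in $|y|$ up to $2/(3\gamma)$. Beyond that point $D$ is bounded away from zero. Hence, for all sufficiently small $w$,

$$D(y)\ge\tfrac12R(p'')(1-\gamma w)\min(y^2,w^2)\quad\text{for all }y.$$

Take $\alpha=R(p'')/4$ and $\beta=1/n$, with $w$ and $\nu$ as in Lemma 4. Then $w=O(n^{-1/5})$, and $w$ does not depend on $K$. Since $\int B_np''\,dx=\int KD\,dy$, the Cauchy–Schwarz inequality gives

$$R(B_n)\ge(1-\gamma w)^2\alpha\nu^2.$$

By (2.1) and Lemma 4,

$$\mathrm{MISE}(p_n)\ge(1-\gamma w)^2c_0R(p'')^{1/5}n^{-4/5}-\frac{\|p\|}n.$$

As $R(p'')^{1/5}=\kappa_1$, this is the first lower bound.

Next let $p=q_{\sqrt5/3}$ and $H=p(0)$. Take $\alpha=s^2/4$ and $\beta=H/n$ in Lemma 4. For large $n$ we have $w\le\ell_1$, and then $H-p(y)\ge\frac12s\min(y^2,w^2)$ for all $y$. Thus $B_n^2(0)\ge\alpha\nu^2$. By (3.7),

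$$\operatorname{Var}p_n(0)\ge\frac{p(w)}n\int_{-w}^wK^2\,dy-\frac{H^2}n.$$

Lemma 4 now yields

$$\mathrm{MSE}(p_n(0))\ge\Big(1-\frac{sw^2}{2H}\Big)c_0(s^2H^4)^{1/5}n^{-4/5}-\frac{H^2}n,$$

and (3.8) finishes the proof. ∎

## 4. Estimators with kernels of arbitrary sign

A faster rate becomes possible when the kernel may take negative values. Here we allow every real $K\in L_2$ and every integer $m\ge0$, and we put $k=m+1$. If $\varphi$ is the Fourier transform of $K$, then Plancherel's identity turns (2.1) into the formula of Watson and Leadbetter (1963),

$$nh\,\mathrm{MISE}(p_n)=\frac1{2\pi}\int\Big[n|f(t/h)|^2|1-\varphi(t)|^2+|\varphi(t)|^2\{1-|f(t/h)|^2\}\Big]dt.\tag{4.1}$$

The bounds of HU and of Glad, Hjort and Ushakov (2007) rest on the inequality $|f(t)|\le V/|t|^k$. For the sinc kernel with the best $h$, this gives

$$\mathrm{MISE}(p_n)\le\frac{2k}{(2k-1)\pi}\,V^{1/k}n^{-(2k-1)/(2k)}.\tag{4.2}$$

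We keep an oscillating factor that this inequality discards. The averaging step is in the spirit of the quadratic hull argument of Donoho, Liu and MacGibbon (1990). Define

$$J(\varphi,\xi)=\frac1{2\pi}\int\Big\{|1-\varphi(t)|^2\,\frac{\sin^2(\xi t)}{t^{2k}}+|\varphi(t)|^2\Big\}dt,\qquad\lambda_m=\inf_{\varphi\in L_2}\sup_{\xi\in\mathbb R}J(\varphi,\xi).$$

**Theorem 4.** *There is a kernel $K$, depending only on $m$, such that with $h=(nV^2)^{-1/(2k)}$,*

$$\sup_{p\in\mathcal P_m(V)}\mathrm{MISE}(p_n)\le\lambda_mV^{1/k}n^{-(2k-1)/(2k)}\quad\text{for all }n\text{ and }V.$$

*The constant is exact, in that*

$$\lim_{n\to\infty}n^{(2k-1)/(2k)}\inf_{K\in L_2}\sup_{p\in\mathcal P_m(V)}\mathrm{MISE}(p_n)=\lambda_mV^{1/k}.$$

*It satisfies*

$$\sup_\xi\frac1{2\pi}\int\frac{\sin^2(\xi t)}{t^{2k}+\sin^2(\xi t)}\,dt\le\lambda_m\le\frac1{2k\sin(\pi/2k)}<\frac{2k}{(2k-1)\pi}.\tag{4.3}$$

**Proof.** The first inequality in (4.3) follows by minimising the integrand of $J$ pointwise. For the second, take $\varphi(t)=1/(1+t^{2k})$ and bound the squared sine by $1$. The integrand is then at most $1/(1+t^{2k})$, whose integral is $\pi/\{k\sin(\pi/2k)\}$. The third is the inequality $\sin x>x(1-x/\pi)$ at $x=\pi/2k$.

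The map $\varphi\mapsto\sup_\xi J(\varphi,\xi)$ is convex, lower semicontinuous and coercive on $L_2$, so it has a minimiser. Taking the real part and symmetrising, we may suppose that the minimiser $\varphi$ is real and even. Let $K$ be the corresponding kernel.

For $p\in\mathcal P_m(V)$, the function $p^{(m)}$ has limits at $\pm\infty$, and these are zero since $p$ is integrable. So the measure $dp^{(m)}$ equals $\frac12\mathbf V(p^{(m)})$ times the difference of two probability distributions. Let $Y$ and $Y'$ have these distributions, and put $\eta=\frac12(Y-Y')$. Then

$$t^{2k}|f(t)|^2\le\tfrac14V^2\,\big|\mathrm E(e^{itY}-e^{itY'})\big|^2\le V^2\,\mathrm E\sin^2(\eta t).$$

Since $nV^2h^{2k}=1$, formula (4.1) gives

$$nh\,\mathrm{MISE}(p_n)\le\mathrm E\,J(\varphi,\eta/h)\le\lambda_m.$$

This is the upper bound, because $1/(nh)=V^{1/k}n^{-(2k-1)/(2k)}$.

For the converse keep the same $h$. This is no restriction, since the kernel is arbitrary. Suppose that along a subsequence there are kernels, with transforms $\varphi_n$, for which $nh\,\mathrm{MISE}(p_n)\le\lambda$ on all of $\mathcal P_m(V)$. Inserting normal densities with variance tending to infinity in (4.1) shows that $\int|\varphi_n|^2\,dt\le2\pi\lambda$. Along a further subsequence, therefore, $\varphi_n$ converges weakly in $L_2$ to some $\psi$.

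Fix $\xi>0$ and $0<V'<V$. Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ near the origin. Put

$$u_h(x)=\frac{V'}{2\,m!}\big\{(x+\xi h)_+^m-(x-\xi h)_+^m\big\}\chi(x),$$

where $x_+^0$ is the indicator of $x>0$. Then $u_h\ge0$ and $\int u_h\,dx=O(h)$. For small $h$, the $k$th derivative of $u_h$ is $\frac12V'(\delta_{-\xi h}-\delta_{\xi h})$ plus a function whose $L_1$ norm is $O(h)$.

Choose a normal density $p_0$ with $\mathbf V(p_0^{(m)})<V-V'$. For small $h$, the density

$$p=\Big(1-\int u_h\,dx\Big)p_0+u_h$$

belongs to $\mathcal P_m(V)$. Its characteristic function satisfies

$$n|f(t/h)|^2\to\Big(\frac{V'}V\Big)^2\frac{\sin^2(\xi t)}{t^{2k}},$$

uniformly on every compact set $T$ that does not contain $0$. In particular $f(t/h)\to0$ uniformly on $T$.

The integrand in (4.1) is nonnegative, so we may restrict the integral to $T$. Weak lower semicontinuity then gives

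$$\frac1{2\pi}\int_T\Big\{\Big(\frac{V'}V\Big)^2|1-\psi(t)|^2\,\frac{\sin^2(\xi t)}{t^{2k}}+|\psi(t)|^2\Big\}dt\le\lambda.$$

Letting $T$ increase and $V'\uparrow V$, we find that $J(\psi,\xi)\le\lambda$. This holds for every $\xi>0$, and hence for every real $\xi$. Thus $\lambda\ge\lambda_m$. ∎

The proof shows that the middle bound in (4.3) is delivered by the explicit kernel with transform $1/(1+t^{2k})$. Two cases deserve mention.

**Corollary.** *With this kernel and $h=(nV^2)^{-1/(2k)}$, we have for every $n$*

$$\mathrm{MISE}(p_n)\le\tfrac13V^{1/3}n^{-5/6}\ \text{ on }\mathcal P_2(V),\qquad\mathrm{MISE}(p_n)\le\tfrac12Vn^{-1/2}\ \text{ on }\mathcal P_0(V).$$

The corresponding sinc constants in (4.2) are $6/(5\pi)\approx0.382$ and $2/\pi\approx0.637$. For $m=0$ the kernel is the Laplace density. So a kernel that is a probability density improves on the sinc bound in Theorem 6 of HU, without the logarithmic factors of their Theorem 5. The order $n^{-1/2}$ itself is familiar for densities with jumps; see van Eeden (1985).

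## 5. Discussion and applications

The results above identify the constants in the worst-case MISE and max-MSE over $\mathcal P_2(V)$, together with the least favourable densities. We end with two uses of them and a note on their scope.

*5.1. Bandwidth rules.* Take the normal kernel and a normal density with standard deviation $\sigma$, for which $\mathbf V(p'')=1.5100\,\sigma^{-3}$. The corollary to Theorem 1 gives $h_n=0.9426\,\sigma n^{-1/5}$. This may be compared with the coefficient $0.8204$ from (1.1) and the asymptotically optimal $1.0592$. The ratio of the guaranteed MISE to the minimal asymptotic MISE falls from $1.291$ to $1.124$.

For the max-MSE, the corollary to Theorem 2 gives $h_n=0.8187\,\sigma n^{-1/5}$ and the guarantee $0.178\,\sigma^{-2}n^{-4/5}$. The coefficient obtained from Theorem 3 of HU is $0.484$, and the asymptotic optimum is $0.151$.

By (1.2), the bandwidth in the corollary to Theorem 1 is also the smallest value that the asymptotically MISE-optimal bandwidth can take on $\mathcal P_2(V)$. It is thus a counterpart from below of the maximal smoothing bandwidth of Terrell (1990).

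*5.2. Guaranteed sample sizes.* With the Epanechnikov kernel, $\mathrm{MISE}\le\varepsilon$ holds throughout $\mathcal P_2(V)$ as soon as

$$n\ge(c_0\kappa_1V^{1/3}/\varepsilon)^{5/4}.$$

This is about 16 per cent fewer observations than (1.1) calls for. By Theorem 3, no kernel in $\mathcal K$ can reduce the requirement by a fixed fraction as $\varepsilon\to0$. The same statements of sufficiency and optimality hold for the max-MSE, with $\kappa_2V^{2/3}$ in place of $\kappa_1V^{1/3}$.

*5.3. Scope of the optimality statements.* The lower bounds concern kernels and bandwidths that do not depend on the data. They do not apply to nonlinear estimators, which are known to attain faster rates on classes of this type; see Donoho, Johnstone, Kerkyacharian and Picard (1996). The constants in Section 3 are explicit, whereas $\lambda_m$ is given by a variational formula and the bounds (4.3), and we have no closed form for it. We have also not determined the sharp analogue of (1.2) for derivatives of order three and higher.
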